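# One Shuffle Proves the Bayes Optimality of the MODL Grouping Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The MODL method of Boullé (2005) groups the values of a categorical attribute by minimizing a criterion. Its main theorem states that the minimizers are the most probable models given the data, under a three-stage uniform prior and a likelihood that is uniform over the labelings with the model's class counts. In this paper, we prove this theorem by shuffling a deck of cards. One shuffle per group draws both the class counts and the class labels, so that a single count of orderings replaces the separate evaluations of their prior and likelihood. In the same setting, the shuffle also gives a short proof that distinct groups of an optimal model have class distributions with disjoint convex hulls. This contains Boullé's theorem on pure values and proves his ordering conjecture for two classes.

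**Keywords:** grouping, Bayesian model selection, MODL, random permutations

## 1 Introduction

A categorical attribute with many values is often easier to use in supervised learning once similar values have been merged. Boullé (2005) treats the choice of the groups as a Bayesian model selection problem. His main theorem identifies the most probable grouping as the minimizer of an explicit criterion.

The shortest earlier derivation that we know is enumerative. It is the one used by Boullé (2005), and it is given for a single group by Boullé, Clérot and Hue (2016, Section 5.2). It counts the possible vectors of class counts to obtain the prior, then counts the labelings with given class counts to obtain the likelihood. The product of these two probabilities also arises, in a different model, as a Dirichlet integral (Cooper and Herskovits, 1992).

In this paper, we obtain this product directly, as the probability of one event in a shuffled deck. The only counting fact required is that $r$ objects have $r!$ orders. The device is classical: it is the discrete form of the billiard table of Bayes (1763), and it uses the "stars and bars" picture (Feller, 1968, Chapter II). See Hjort (2026) for a recent account of the link between shuffled decks and Dirichlet distributions. Our contribution is to use the shuffle to draw the parameters of a grouping model together with its data.

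The same device describes the shape of optimal groupings. That a convex objective yields separated groups is a known principle (Breiman et al., 1984; Chou, 1991; Barnes, Hoffman and Rothblum, 1992). The closest Bayesian result is that of Rajkowski and Noble (2019), who separate the clusters of the most probable partition of distinct observations in conjugate mixture models. We give a direct proof of this principle for MODL, which settles Conjecture 1 of Boullé (2005).

Section 2 states the model and the results, Section 3 compares the proofs, and Section 4 concludes. Appendix A contains the complete proofs.

## 2 The Grouping Criterion and the Shuffle

### 2.1 Presentation

Take a group of three instances $x,y,z$ and two classes. Shuffle the three instances with one separator. Give class 1 to the instances before the separator and class 2 to those after it.

The separator is equally likely to occupy each of the four places, so class 1 is equally likely to receive 0, 1, 2 or 3 instances. This is the MODL prior on class counts. The labeling in which only $y$ has class 1 comes from two of the 24 orders,

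$$y\mid x\,z\qquad\text{and}\qquad y\mid z\,x .$$

Its probability is $1/12$, which is already the product of the prior $1/4$ and the likelihood $1/3$. The general proof is this example with $J-1$ separators.

### 2.2 Definition of a Grouping Model

**Notations:**

- $n$: number of instances
- $J$: number of classes
- $I$: number of categorical values, each taken by at least one instance
- $K$: number of groups, some of which may be empty
- $n_k$: number of instances in group $k$
- $B(I,K)$: number of partitions of the $I$ values into at most $K$ nonempty sets

The categorical value of each instance is fixed. A *labeling* assigns a class to each instance, and the data $D$ is the observed labeling. The next two definitions describe the model of Boullé (2005).

**Definition 1:** A *standard grouping model* $M$ consists of:

1. an integer $K$ with $1\le K\le I$,
2. a partition of the values into at most $K$ nonempty groups, completed by empty groups to make $K$,
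3. for each group $k$, a *count vector* $(n_{k1},\dots,n_{kJ})$ of nonnegative integers with sum $n_k$.

Given $M$, the labelings with these class counts are equiprobable, and all others have probability zero.

A model is *compatible* if its $n_{kj}$ are the class counts observed in $D$. Boullé's criterion is evaluated on these observed counts. The likelihood in Definition 1 is the one used in his proof, and is made explicit by Boullé, Clérot and Hue (2016).

### 2.3 Evaluation of a Grouping Model

**Definition 2:** The *three-stage prior* draws $K$ uniformly, then the partition uniformly given $K$, then the count vectors uniformly and independently given the partition. A model is *Bayes optimal* if it maximizes $p(M\mid D)$.

**Theorem 1:** *Under the three-stage prior, the Bayes optimal standard grouping models are exactly the compatible models that minimize*

$$c(M)=\log I+\log B(I,K)+\sum_{k=1}^K\log\binom{n_k+J-1}{J-1}+\sum_{k=1}^K\log\frac{n_k!}{n_{k1}!\cdots n_{kJ}!}.$$

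*More precisely, $p(M,D)=e^{-c(M)}$ if $M$ is compatible, and $p(M,D)=0$ otherwise.*

This is the main theorem of Boullé (2005). The next two results are not needed for its proof.

**Definition 3:** The *class distribution* of a value is the vector of class proportions among its instances. A value is *pure* if all its instances have the same class.

**Theorem 2:** *Let $J\ge2$, and consider a Bayes optimal standard grouping model under the three-stage prior. For each nonempty group, form the convex hull of the class distributions of its values. These hulls are pairwise disjoint. In particular:*

1. *values with the same class distribution, such as pure values of the same class, lie in the same group;*
2. *if $J=2$, a value whose class proportion lies between those of two values of a group lies in that group.*

Item 1 contains Theorem 2 of Boullé (2005), and item 2 is his Conjecture 1. The last result is his Theorem 3.

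**Theorem 3:** *If $J=2$ and no two instances share a categorical value, the only Bayes optimal standard grouping model under the three-stage prior is the compatible model with $K=1$.*

## 3 Comparison of the Proofs

The table lists what each proof of Theorem 1 needs within a group.

| Step | Enumerative proof | Shuffle proof |
|---|---|---|
| Count vectors correspond to sets of separator places | used | used |
| Number of count vectors | binomial enumeration | not needed |
| Number of labelings with given counts | multinomial enumeration | not needed |
| Joint probability of counts and labels | product of two separate evaluations | one count of orderings |

The factor $n_k!$ explains the saving. The enumerative proof introduces it twice, once in the prior and once in the likelihood, and the two occurrences cancel. The shuffle computes the reduced product at once. Binomial and multinomial coefficients appear only in the last step, to match the notation of the criterion.

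The earlier proof is itself elementary, so the gain for Theorem 1 is limited to removing these two enumerations. The gain is larger for the pure-value theorem. Like Boullé, we move one value to another group. His argument then expands the factorials and bounds the resulting products in two cases. Ours applies Jensen's inequality and covers all values, pure or not. Our proof of Theorem 3 is a shortened form of his comparison between one and two groups.

## 4 Conclusion

Under the three-stage prior, the class counts and class labels of a group are distributed as the packets of a shuffled deck. This observation proves the Bayes optimality of the MODL criterion with one count. It also shows that, for two classes, every optimal grouping consists of intervals of values sorted by class proportion, a property that Boullé (2005) assumed in order to speed up his search.

## Appendix A

We prove the three theorems in order. No result of Boullé (2005) is used.

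### A.1 The criterion

**Proof of Theorem 1:**

Fix $K$ and the partition. This choice has probability $1/(I\,B(I,K))$.

For a group of $m$ instances, shuffle the instances with $J-1$ numbered separators, all $(m+J-1)!$ orders being equiprobable. The separators cut the deck into $J$ possibly empty packets. Give class $j$ to the instances of the $j$-th packet.

Count vectors correspond one-to-one to sets of $J-1$ places for the separators. By symmetry these sets are equiprobable, so *the count vector is uniform*.

To produce a given labeling with count vector $a=(a_1,\dots,a_J)$, one chooses an order of the separators and an order within each packet. This labeling therefore has probability

$$w(a)=\frac{(J-1)!\;a_1!\cdots a_J!}{(m+J-1)!}.\tag{1}$$

This depends only on $a$, so *the labeling is uniform given the count vector*.

Independent shuffles of the groups thus draw the counts and the labels exactly as Definitions 1 and 2 prescribe. The labels determine the counts, so $p(M,D)=0$ unless $M$ is compatible, in which case

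$$p(M,D)=\frac{1}{I\,B(I,K)}\prod_{k=1}^K w(n_{k1},\dots,n_{kJ}).\tag{2}$$

Writing out the binomial coefficients in $c(M)$ and canceling $n_k!$ shows that (2) equals $e^{-c(M)}$. Since $p(M\mid D)$ is proportional to $p(M,D)$, the theorem follows. ∎

### A.2 The shape of optimal groupings

**Proof of Theorem 2:**

Perform the shuffle by placing each card independently and uniformly in $[0,1]$. The separators cut $[0,1]$ into intervals of lengths $\theta=(\theta_1,\dots,\theta_J)$. Their sorted positions have constant density, so $\theta$ is uniform on the simplex. Given $\theta$, each instance independently receives class $j$ with probability $\theta_j$. Hence

$$w(a)=E[\theta^a],\qquad\text{where }\theta^a=\prod_j\theta_j^{a_j}.$$

Let $E_a$ denote expectation under the law of $\theta$ reweighted by $\theta^a/w(a)$, and put

$$g(a)=E_a[(\log\theta_1,\dots,\log\theta_J)].$$

This vector is finite because the reweighted density is bounded. For every integer vector $d\ne0$ with $a+d\ge0$, Jensen's inequality gives

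$$\frac{w(a+d)}{w(a)}=E_a[\theta^d]>e^{\langle d,\,g(a)\rangle}.\tag{3}$$

The inequality is strict because, for $J\ge2$, the continuous function $\theta^d$ is not constant on the open simplex, where the density is positive.

Take two nonempty groups of an optimal model, with count vectors $a$ and $b$. Let $v\neq0$ be the vector of class counts of a value in the first group. Move this value to the second group, update the counts and keep $K$ unchanged. The result is a compatible model, since empty groups are allowed. By optimality, (2) and (3),

$$1\ \ge\ \frac{w(a-v)}{w(a)}\cdot\frac{w(b+v)}{w(b)}\ >\ e^{\langle v,\;g(b)-g(a)\rangle}.$$

Thus the linear form $x\mapsto\langle x,\,g(a)-g(b)\rangle$ is positive at the class distribution of every value of the first group. Exchanging the two groups shows that it is negative at the class distribution of every value of the second. The two convex hulls are therefore disjoint.

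In items 1 and 2, the class distribution of the value considered lies in the hull of the specified group, so the value cannot belong to another group. ∎

**Proof of Theorem 3:**

Here $I=n$. Suppose that an optimal model $M$ has $K\ge2$, so that $n\ge2$ and $B(n,K)\ge B(n,2)=2^{n-1}>1$. Let $M_1$ be the compatible model with $K=1$.

If $M$ has only one nonempty group, then (2) shows that $M_1$ is strictly more probable, since empty groups have $w=1$.

Otherwise, since all values are pure, Theorem 2 shows that the nonempty groups are exactly the two classes. Let their sizes be $r,s\ge1$, with $r+s=n$. By (1) and (2),

$$\frac{p(M,D)}{p(M_1,D)}=\frac{\binom nr}{B(n,K)}\cdot\frac{n+1}{(r+1)(s+1)}.$$

The first factor is at most 1, because $\binom nr=\binom{n-1}{r-1}+\binom{n-1}{r}\le2^{n-1}$. The second is less than 1, because $(r+1)(s+1)=n+1+rs$. Both cases contradict the optimality of $M$. ∎

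## References

E. R. Barnes, A. J. Hoffman and U. G. Rothblum. Optimal partitions having disjoint convex and conic hulls. *Mathematical Programming*, 54:69-86, 1992.

T. Bayes. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London*, 53:370-418, 1763.

M. Boullé. A Bayes optimal approach for partitioning the values of categorical attributes. *Journal of Machine Learning Research*, 6:1431-1452, 2005.

M. Boullé, F. Clérot and C. Hue. Revisiting enumerative two-part crude MDL for Bernoulli and multinomial distributions (extended version). arXiv:1608.05522, 2016.

L. Breiman, J. H. Friedman, R. A. Olshen and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

P. A. Chou. Optimal partitioning for classification and regression trees. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13(4):340-354, 1991.

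G. F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309-347, 1992.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley, 1968.

N. L. Hjort. How many cards, until the first ace: variations, extensions, lachrymae, confidence, Dirichlets. arXiv:2609.29596, 2026.

Ł. Rajkowski and J. Noble. A note on the geometry of the MAP partition in conjugate exponential Bayesian mixture models. arXiv:1902.01141, 2019.
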